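\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Summable UCB Gaps: a Short Convergence Proof for MinUCB\\ in Local Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

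\begin{document}
\maketitle

\begin{abstract}
MinUCB is a local Bayesian optimization algorithm that moves, at every iteration, to a minimizer of the Upper Confidence Bound (UCB). Fan, Wang, Ng and Hu gave convergence rates for it that are polynomial in the dimension. In this work we derive these rates from two observations. The UCB is a subadditive functional, so it can be applied term by term to a Taylor expansion. Also, the decreases in the UCB produced by the moves have a small sum, however the sample points are chosen. The resulting proof has four short lemmas and uses no earlier lemma on local Bayesian optimization. It recovers all three rates under the boundary condition that the original proof uses tacitly, and we show that the rates can fail without such a condition. The proof further shows that the resampling step of MinUCB is unnecessary. When the domain constraint is inactive, it lowers the dependence on the dimension from $d^2$ to $d$.
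\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian optimization searches for the minimum of an expensive, noisy function with the help of a Gaussian process model. Its global guarantees deteriorate quickly as the dimension $d$ grows \cite{srinivas}. Local methods ask only for a stationary point, and can find one at a cost polynomial in $d$. The GIBO algorithm of M\"uller et al.\ \cite{muller} samples so as to learn the gradient at the current point and then takes a gradient step. Wu et al.\ \cite{wu} proved that it converges. Fan et al.\ \cite{fan} introduced MinUCB, which moves instead to a minimizer of the Upper Confidence Bound (UCB). Their main theorem gives rates close to those of GIBO.

Although the algorithm is simple, its analysis in \cite[Appendix B.1--B.4]{fan} passes through nine lemmas and five auxiliary theorems. Two questions point to where this work can be saved.

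1) The analysis proves smoothness separately for the sample path, the posterior mean and a posterior sample. It then compares the posterior standard deviation, in both directions, with an absolute moment conditioned on a smoothness event. Can the UCB be expanded directly?

2) Progress is measured by the value of $f$. Every iteration therefore converts from the UCB to $f$ and back, and repeated samples at the current point are needed to make the conversion cheap. Can progress be measured by the UCB itself?

Both answers are yes. Our contributions are the following.
\begin{itemize}
\item We obtain a second-order upper bound on the UCB from the triangle inequality (Lemma~\ref{lem:taylor}).
\item We bound the sum of the UCB decreases with one exponential supermartingale (Lemma~\ref{lem:gaps}).
\item We prove the two remaining estimates, on the size of the sample path and on the gradient variance, for both kernels at once (Lemmas~\ref{lem:prior} and~\ref{lem:grad}).
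\item We deduce the main theorem of \cite{fan} (Theorem~\ref{thm:rates}) from a stronger non-asymptotic bound (Theorem~\ref{thm:general}).
\end{itemize}

\section{Literature Review}

The closest work is \cite{fan}, and we keep its idea of comparing the UCB minimizer with a gradient step that the algorithm never takes. The use of central differences as a benchmark for the sampling step is due to Wu et al.\ \cite{wu}, who treat the RBF and Mat\'ern kernels separately. We bound the posterior variance by the bias and noise of a difference quotient. Von Rohr et al.\ \cite{vonrohr} use the same device to obtain sharper bounds for each kernel. Their paper and that of Jing et al.\ \cite{jing} extend the theory to fixed objectives in a reproducing kernel Hilbert space and to constrained problems, respectively. Both study gradient updates, and we know of no second convergence proof for MinUCB.

Our other tools also have precedents. Curi et al.\ \cite{curi} view the posterior standard deviation as a norm to show that it is Lipschitz in the kernel metric, and Lemma~\ref{lem:taylor} is a second-order relative of that fact. Bect et al.\ \cite{bect} prove the consistency of sequential designs by showing that measures of uncertainty are supermartingales. Lemma~\ref{lem:gaps} is a quantitative argument in the same spirit. Lederer et al.\ \cite{lederer} bound derivatives of sample paths by metric entropy. The union bound over iterations follows Srinivas et al.\ \cite{srinivas}.

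\section{Preliminaries}

\subsection{Bayesian optimization with MinUCB}

Let $f\sim GP(0,k)$ on $\R^d$. We wish to minimize $f$ over a set $\X$, and each evaluation returns a value of $f$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Let $\D_t$ be the data after $t$ iterations, with $\D_0=\emptyset$. Given $\D_t$, the function $f$ is a Gaussian process with mean $\mu_t$, covariance $k_t$ and standard deviation $\sigma_t(\x)=k_t(\x,\x)^{1/2}$. We write $\E_t$ and $\sd_t$ for expectation and standard deviation under this posterior. For $\delta\in(0,1)$, the UCB is
\[
U_t(\x)=\mu_t(\x)+\beta_t\sigma_t(\x),\qquad \beta_t=\sqrt{2\log\frac{\pi^2t^2}{\delta}} .
\]
Algorithm~\ref{alg} states MinUCB. As in \cite{fan}, the sample points range over $\R^d$ and the minimizers are presumed to exist. We take them to be measurable functions of the data. Batch sizes are deterministic and are rounded up to integers.

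\begin{algorithm}[t]
\caption{MinUCB \cite{fan}}\label{alg}
\KwIn{a point $\x_1\in\X$ and batch sizes $b_t^{(1)},b_t^{(2)}$}
\For{$t=1,2,\dots$}{
choose $\mathbf Z\in\R^{b_t^{(2)}\times d}$ to minimize the trace of the covariance of $\nabla f(\x_t)$ given $\D_{t-1}$ and noisy observations at $\mathbf Z$\;
evaluate $f$ at $\mathbf Z$, and $b_t^{(1)}$ times at $\x_t$; add the results to $\D_{t-1}$ to form $\D_t$\;
choose $\x_{t+1}\in\arg\min_{\x\in\X}U_t(\x)$\;
}
\end{algorithm}

\subsection{The kernel and the derivatives of the process}

We consider the RBF kernel and the Mat\'ern kernel of order $5/2$, with $k(\x,\x)\le1$. Both have twice continuously differentiable sample paths \cite{dacosta}. Both can be written as
\[
k(\x,\x')=k(\mathbf 0,\mathbf 0)\,\E\cos\ip{\omega}{\x-\x'} .
\]
Up to division of its coordinates by the lengthscales, $\omega$ is a standard Gaussian vector in the RBF case and a Student vector with five degrees of freedom in the Mat\'ern case \cite[Section 4.2]{rw}. The one-dimensional marginals of these two laws do not depend on $d$, and have finite moments of every order below five. Hence there is a constant $\kappa$, depending only on the smallest lengthscale, such that
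\begin{equation}\label{eq:moment}
\big(\E|\ip{\omega}{\h}|^{9/2}\big)^{4/9}\le\kappa\|\h\|^2\qquad\text{for all }\h\in\R^d .
\end{equation}
If $Af$ is a finite linear combination of values and of first and second derivatives of $f$, the representation of $k$ gives
\begin{equation}\label{eq:spectral}
\Var(Af)\le\E\big|Ae^{i\ip{\omega}{\cdot}}\big|^2 .
\end{equation}
We apply this to the Taylor remainder $R(\x,\h)=f(\x+\h)-f(\x)-\ip{\nabla f(\x)}{\h}$. Since $|e^{is}-1-is|\le s^2$, we obtain
\begin{equation}\label{eq:remainder}
\sd R(\x,\h)\le\kappa\|\h\|^2 .
\end{equation}
Finally, recall that posterior covariances depend only on the sample locations, and that adding observations cannot increase the variance of any $Af$.

\section{The relationship between UCB gaps and stationarity}\label{sec:idea}

Three quantities describe iteration $t$:
\[
\g_t=\nabla\mu_t(\x_t),\qquad
\gamma_t=\tr\big(\nabla k_t(\x_t,\x_t)\nabla^{T}\big),\qquad
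\Delta_t=U_t(\x_t)-U_t(\x_{t+1})\ge0 .
\]
The first two are the posterior mean and the total posterior variance of $\nabla f(\x_t)$. We call the third the \emph{UCB gap}. The appendix shows that with high probability, for some $L$ of order $(d+\beta_T^2)^{1/2}$ and all $t\le T$ and $\|\h\|\le1$,
\[
U_t(\x_t+\h)\le U_t(\x_t)+\ip{\g_t}{\h}+\beta_t\sqrt{\gamma_t}\,\|\h\|+L\|\h\|^2
\qquad\text{and}\qquad
\sum_{t=1}^T\Delta_t\le L .
\]
The first inequality holds because means add and standard deviations obey the triangle inequality. The second holds because new data leave the posterior mean unchanged on average and can only shrink the standard deviation. Sampling therefore cannot undo much of what the moves have gained.

By the second inequality, some $t\in[T/2,T]$ has $\Delta_t\le2L/T$. By the first, $\g_t$ is small at this iteration, since otherwise a short step along $-\g_t$ would give a lower UCB than $\x_{t+1}$ does. The sampling rule enters only to make $\gamma_t$ small.

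\section{Convergence Analysis of MinUCB}\label{sec:convergence}

This section states the results, which are proved in Appendix~\ref{app}. The first two assumptions are those of \cite[Theorem 1]{fan}.

\begin{assumption}\label{as:kernel}
The kernel is RBF or Mat\'ern of order $5/2$, and $k(\x,\x)\le1$.
\end{assumption}

\begin{assumption}\label{as:domain}
The set $\X$ is compact, with diameter at most $r$.
\end{assumption}

These two alone cannot force the gradient to become small. Take $d=1$. Since $f'(0)$ is a nondegenerate Gaussian variable and $f'$ is continuous, there are $a,r>0$ with $P(\min_{[0,r]}|f'|\ge a)>\delta$. On that event every point of $\X=[0,r]$ has gradient norm at least $a$. Some condition must therefore keep the boundary from blocking descent.

\begin{definition}
For $\eta\in(0,\infty]$, iteration $t$ is \emph{$\eta$-unblocked} if $U_t(\x_{t+1})\le U_t(\x_t-s\g_t)$ for every real $s$ with $0\le s\le\eta$.
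\end{definition}

This holds if the segment from $\x_t$ to $\x_t-\eta\g_t$ lies in $\X$. It holds with $\eta=\infty$ if the constraint is inactive, by which we mean that $\x_{t+1}$ minimizes $U_t$ over all of $\R^d$.

\begin{assumption}\label{as:free}
For a constant $c>0$, each iteration $t$ is $\eta_t$-unblocked with $\eta_t=c\big/\big(d\beta_t\sqrt{d+\beta_t^2}\big)$.
\end{assumption}

Assumption~\ref{as:free} is not listed in \cite{fan}, but the proof there relies on it. The first display of the convergence proof in \cite[Appendix B.4]{fan} identifies the minimum of $U_t$ over $\X$ with its minimum over $\R^d$, which is the case $\eta=\infty$. That proof then applies Hessian bounds valid on $\X$ along a gradient step whose step size is of order $\eta_t$, which requires the step to stay in $\X$. Either of these gives Assumption~\ref{as:free}. The corresponding condition for GIBO is \cite[Assumption 2]{wu}.

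\begin{theorem}[The main theorem of \cite{fan}]\label{thm:rates}
Under Assumptions~\ref{as:kernel} and~\ref{as:domain}, run MinUCB with
\[
b_t^{(1)}=\begin{cases}\log^2t\\ t\\ t^2\end{cases}
\qquad\text{and}\qquad
b_t^{(2)}=\begin{cases}d\log^2t\\ dt\\ dt^2 .\end{cases}
\]
Let $n$ be the number of evaluations in the first $T$ iterations. Outside an event of probability at most $\delta$, every run that satisfies Assumption~\ref{as:free} has
\[
\min_{T/2\le t\le T}\|\nabla f(\x_t)\|^2\le
\begin{cases}
O\big(\sigma d^{3/2}T^{-1}\log^{3/2}\frac{d^2T^2}{\delta}\big)+O(\sigma d^2)\\[3pt]
O\big(\sigma d^{2}T^{-1/2}\log^{5/2}\frac{d^2T^2}{\delta}\big)=O\big(\sigma d^{9/4}n^{-1/4}\log^{5/2}\frac{dn}{\delta}\big)\\[3pt]
O\big(\sigma d^{2}T^{-1}\log^{5/2}\frac{d^2T^2}{\delta}\big)=O\big(\sigma d^{7/3}n^{-1/3}\log^{5/2}\frac{dn}{\delta}\big).
\end{cases}
\]
The bounds hold for every $d$ and all $T\ge T_0(\sigma,\delta)$, with implied constants that depend only on $\kappa$, $r$ and $c$.
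\end{theorem}

We derive these rates from a bound that allows arbitrary batch sizes and needs no threshold $T_0$. From here on, $C$ denotes a constant that depends only on $\kappa$ and $r$, and may change from line to line.

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:kernel} and~\ref{as:domain}, run MinUCB with any batch sizes, where $b_t^{(1)}=0$ is allowed. Put
\[
m_T=\min_{T/2\le t\le T}\frac{b_t^{(2)}}{d},\qquad
\varepsilon_T=\frac{d+\beta_T^2}{T}+\frac{\sigma d\beta_T^2}{\sqrt{m_T}} .
\]
With probability at least $1-\delta$, for every $T$ with $m_T\ge2$ there is an iteration $t\in[T/2,T]$ with the following properties.
\begin{enumerate}
\item[(i)] If iteration $t$ is $\eta$-unblocked, then
$\displaystyle\|\nabla f(\x_t)\|^2\le C\bigg(\varepsilon_T+\frac{\sqrt{d+\beta_T^2}}{\eta T}\bigg)$.
\item[(ii)] If $\X$ is convex, then $\displaystyle\max_{\y\in\X}\ip{\nabla f(\x_t)}{\x_t-\y}\le C\sqrt{\varepsilon_T}$.
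\end{enumerate}
\end{theorem}

The batch size $b_t^{(1)}$ does not appear, so the resampling that \cite{fan} introduced for the sake of the analysis can be dropped. When the constraint is inactive, the bound in (i) is $C\varepsilon_T$. For fixed $\sigma$, this turns $d^2\log^{5/2}(d^2T^2/\delta)$ into $d\log(T/\delta)$ in the last two rates, and matches the dependence on $d$ in the GIBO rates of \cite{wu}. Part (ii) is not needed for Theorem~\ref{thm:rates}. It shows that with no boundary condition at all, MinUCB approaches first-order optimality for the constrained problem.

\section{Conclusion}

The convergence of MinUCB follows from a Taylor bound on the UCB and a bound on the sum of the UCB gaps. This argument recovers the rates of \cite{fan}, makes their boundary condition explicit, and removes the need for resampling.

The bound on the gaps holds for every sampling rule. It may therefore help with the look-ahead variant LA-MinUCB, whose convergence was left open in \cite{fan} and is not addressed here.

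\begin{thebibliography}{99}
\bibitem{bect} J.~Bect, F.~Bachoc and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 2019. arXiv:1608.01118.
\bibitem{curi} S.~Curi, F.~Berkenkamp and A.~Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. \emph{NeurIPS}, 2020. arXiv:2006.08684.
\bibitem{dacosta} N.~Da~Costa, M.~Pf\"ortner, L.~Da~Costa and P.~Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv:2312.14886.
\bibitem{fan} Z.~Fan, W.~Wang, S.~H.~Ng and Q.~Hu. Minimizing UCB: a better local search strategy in local Bayesian optimization. \emph{NeurIPS}, 2024. We refer to the version arXiv:2405.15285 of May 2024.
\bibitem{jing} J.~Jing, Z.~Fan, S.~H.~Ng and Q.~Hu. Local constrained Bayesian optimization. \emph{ICML}, 2026. arXiv:2603.07965.
\bibitem{lederer} A.~Lederer, J.~Umlauft and S.~Hirche. Uniform error bounds for Gaussian process regression with application to safe control. \emph{NeurIPS}, 2019. arXiv:1906.01376.
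\bibitem{muller} S.~M\"uller, A.~von Rohr and S.~Trimpe. Local policy search with Bayesian optimization. \emph{NeurIPS}, 2021.
\bibitem{rw} C.~E.~Rasmussen and C.~K.~I.~Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010. arXiv:0912.3995.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. First edition, Cambridge University Press, 2018.
\bibitem{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{vonrohr} A.~von Rohr, C.~Vernade and C.~Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
\bibitem{wu} K.~Wu, K.~Kim, R.~Garnett and J.~R.~Gardner. The behavior and convergence of local Bayesian optimization. \emph{NeurIPS}, 2023. arXiv:2305.15572.
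\end{thebibliography}

\appendix
\section{Theoretical analysis for MinUCB}\label{app}

Sections~\ref{app:prior}--\ref{app:gaps} each prove one lemma, and Section~\ref{app:final} combines them. We use two classical inequalities.

\emph{Dudley's inequality} \cite[Theorem 8.1.6]{vershynin}. Let $G$ be a continuous centered Gaussian process on a compact set. Let $D$ and $N(\epsilon)$ be the diameter and covering numbers of this set for the distance $\rho(z,z')=\sd(G(z)-G(z'))$. There is an absolute constant $K$ such that for every $v\ge0$, with probability at least $1-2e^{-v^2}$,
\[
\sup_{z,z'}|G(z)-G(z')|\le K\Big(\int_0^D\sqrt{\log N(\epsilon)}\,d\epsilon+vD\Big).
\]

\emph{Ville's inequality} \cite{ville}. A nonnegative supermartingale with $M_0=1$ satisfies $P(\sup_tM_t\ge a)\le1/a$ for every $a>0$.

\subsection{The smoothness of the sample path}\label{app:prior}

One random variable controls both the size and the curvature of $f$. Let $B$ be the closed ball of radius $r+1$ about $\x_1$, which contains every point within distance $1$ of $\X$. Define
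\[
G(\x,\bu)=f(\x)+\bu^T\nabla^2f(\x)\bu,\qquad
\Lambda=\sup_{\x\in B,\ \|\bu\|\le1}|G(\x,\bu)| .
\]

\begin{lemma}\label{lem:prior}
For $\x\in\X$ and $\x+\h\in B$,
\[
|f(\x+\h)|\le\Lambda,\qquad |R(\x,\h)|\le\Lambda\|\h\|^2,\qquad \|\nabla f(\x)\|\le3\Lambda .
\]
Moreover, $(\E\Lambda^p)^{1/p}\le C\sqrt{d+p}$ for every $p\ge1$.
\end{lemma}

\begin{proof}
Taking $\bu=\mathbf 0$ gives $|f|\le\Lambda$ on $B$. Hence $|\bu^T\nabla^2f\,\bu|\le2\Lambda$ on $B$, and Taylor's theorem bounds $R$. The gradient bound follows from $\ip{\nabla f(\x)}{\h}=f(\x+\h)-f(\x)-R(\x,\h)$ with $\|\h\|=1$.

For the moments, use \eqref{eq:spectral} and $|e^{is}-1|^2\le4|s|^{1/2}$, and then H\"older's inequality with \eqref{eq:moment}:
\begin{align*}
\Var\big(G(\x,\bu)-G(\x,\bv)\big)&\le\E\big[\ip{\omega}{\bu-\bv}^2\ip{\omega}{\bu+\bv}^2\big]\le C\|\bu-\bv\|^2,\\
\Var\big(G(\x,\bu)-G(\x',\bu)\big)&\le4\,\E\big[(1+\ip{\omega}{\bu}^4)\,|\ip{\omega}{\x-\x'}|^{1/2}\big]\le C\|\x-\x'\|^{1/2}.
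\end{align*}
Thus $\rho(z,z')\le C\|z-z'\|^{1/4}$ on the index set, which lies in a ball of radius $r+2$ in $\R^{2d}$. It follows that $D\le C$ and, by the volume bound for covering a ball, $N(\epsilon)\le(1+C\epsilon^{-4})^{2d}$. Dudley's inequality now gives
\[
P\big(\Lambda>|f(\x_1)|+C(\sqrt d+v)\big)\le2e^{-v^2}.
\]
Integrating this tail proves the claim, since $f(\x_1)$ is Gaussian with variance at most $1$.
\end{proof}

\subsection{A Taylor bound for the UCB}

\begin{lemma}\label{lem:taylor}
Whenever $\x_t+\h\in B$,
\[
U_t(\x_t+\h)\le U_t(\x_t)+\ip{\g_t}{\h}+\beta_t\sqrt{\gamma_t}\,\|\h\|+(\E_t\Lambda+\kappa\beta_t)\|\h\|^2 .
\]
\end{lemma}

\begin{proof}
Fix the data $\D_t$. The functional $Q(W)=\E_tW+\beta_t\sd_tW$ is subadditive, and $U_t(\x)=Q(f(\x))$. Therefore
\[
U_t(\x_t+\h)\le U_t(\x_t)+Q\big(\ip{\nabla f(\x_t)}{\h}\big)+Q\big(R(\x_t,\h)\big).
\]
The linear term has posterior mean $\ip{\g_t}{\h}$ and posterior variance at most $\gamma_t\|\h\|^2$. The remainder has posterior mean at most $\|\h\|^2\E_t\Lambda$ by Lemma~\ref{lem:prior}. Its posterior standard deviation is at most the prior one, which \eqref{eq:remainder} bounds by $\kappa\|\h\|^2$.
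\end{proof}

\subsection{The variance of the gradient}

\begin{lemma}\label{lem:grad}
If $m=b_t^{(2)}/d\ge2$, then $\gamma_t\le3\kappa\sigma d/\sqrt m$.
\end{lemma}

\begin{proof}
Posterior covariances depend only on locations, so we may treat all locations as fixed. The batch $\mathbf Z$ minimizes the trace, and further observations can only lower it. It therefore suffices to exhibit one batch that achieves the bound.

Take $q=\lfloor m/2\rfloor\ge m/4$ samples at each of the $2d$ points $\x_t\pm\tau\be_j$, and place any remaining samples arbitrarily. Let $\bar y_j^{\pm}$ be the sample means. Then
\[
\frac{\bar y_j^+-\bar y_j^-}{2\tau}-\partial_jf(\x_t)
=\frac{R(\x_t,\tau\be_j)-R(\x_t,-\tau\be_j)}{2\tau}+\zeta_j ,
\]
where $\zeta_j\sim\mathcal N(0,\sigma^2/(2q\tau^2))$ is independent of $f$. By \eqref{eq:remainder}, the mean square of this error is at most $\kappa^2\tau^2+2\sigma^2/(m\tau^2)$. For $\tau^2=\sigma/(\kappa\sqrt m)$, this equals $3\kappa\sigma/\sqrt m$. The posterior variance of $\partial_jf(\x_t)$ is the least mean square error of any estimator, so it obeys the same bound. Sum over $j$.
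\end{proof}

\subsection{The sum of the UCB gaps}\label{app:gaps}

\begin{lemma}\label{lem:gaps}
With probability at least $1-\delta/\pi^2$, for every $T$,
\[
\sum_{t=1}^T\Delta_t\le2\beta_T-\mu_T(\x_{T+1}).
\]
\end{lemma}

\begin{proof}
Put $\xi_t=\mu_t(\x_t)-\mu_{t-1}(\x_t)$ and $a_t=\sigma_{t-1}(\x_t)-\sigma_t(\x_t)\ge0$. The data $\D_{t-1}$ determine $\x_t$ and the locations of batch $t$, and hence $a_t$. Given $\D_{t-1}$, the update $\xi_t$ is a centered Gaussian variable. By the law of total variance, and since $k(\x,\x)\le1$, its variance is
\[
\sigma_{t-1}^2(\x_t)-\sigma_t^2(\x_t)\le2a_t .
\]
Consequently $M_T=\exp\big(\beta_1\sum_{t\le T}(\xi_t-\beta_1a_t)\big)$ is a supermartingale. By Ville's inequality, outside an event of probability at most $e^{-\beta_1^2/2}=\delta/\pi^2$,
\[
\sum_{t=1}^T(\xi_t-\beta_1a_t)\le\beta_1/2\qquad\text{for every }T .
\]
Set $\beta_0=0$, so that $U_0=0$. Since $\beta_t$ is increasing,
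\[
U_t(\x_t)-U_{t-1}(\x_t)=\xi_t-\beta_ta_t+(\beta_t-\beta_{t-1})\sigma_{t-1}(\x_t)\le\xi_t-\beta_1a_t+\beta_t-\beta_{t-1}.
\]
Regrouping the sum of the gaps now gives
\[
\sum_{t=1}^T\Delta_t=\sum_{t=1}^T\big(U_t(\x_t)-U_{t-1}(\x_t)\big)-U_T(\x_{T+1})
\le\frac{\beta_1}2+\beta_T-\mu_T(\x_{T+1}).\qedhere
\]
\end{proof}

\subsection{Convergence proof of MinUCB}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{The good event.} We require the conclusion of Lemma~\ref{lem:gaps} and, for every $t$,
\begin{equation}\label{eq:good}
\E_t\Lambda\le C\sqrt{d+\beta_t^2},\qquad \|\nabla f(\x_t)-\g_t\|^2\le2\beta_t^2\gamma_t .
\end{equation}
For the first bound, take $p=\beta_t^2/2\ge1$ in Lemma~\ref{lem:prior}. By the inequalities of Markov and Jensen, $\E_t\Lambda$ exceeds $e(\E\Lambda^p)^{1/p}$ with probability at most $e^{-\beta_t^2/2}$. For the second, note that given $\D_t$, the ratio $W=\|\nabla f(\x_t)-\g_t\|^2/\gamma_t$ is a convex combination of squared standard Gaussian variables. Convexity gives $\E_te^{W/4}\le\sqrt2$, so $P(W>2\beta_t^2)\le\sqrt2\,e^{-\beta_t^2/2}$. Since $\sum_te^{-\beta_t^2/2}=\delta/6$, the total probability of failure is at most $\delta/\pi^2+(1+\sqrt2)\delta/6<\delta$. The rest of the proof is deterministic.

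\emph{The choice of $t$.} Fix $T$. By \eqref{eq:good}, we can take $L=C\sqrt{d+\beta_T^2}$ such that $\E_t\Lambda+(\kappa+2)\beta_t\le L$ for all $t\le T$. Lemma~\ref{lem:prior} gives $-\mu_T(\x_{T+1})\le\E_T\Lambda$, so $\sum_{t\le T}\Delta_t\le L$ by Lemma~\ref{lem:gaps}. The gaps are nonnegative, and $[T/2,T]$ contains at least $T/2$ integers. Hence some $t$ in this range has $\Delta_t\le2L/T$. For this $t$, Lemma~\ref{lem:taylor} yields
\begin{equation}\label{eq:key}
-\ip{\g_t}{\h}\le\frac{2L}T+\beta_t\sqrt{\gamma_t}\,\|\h\|+L\|\h\|^2
\end{equation}
whenever $\x_t+\h\in B$ and $U_t(\x_t+\h)\ge U_t(\x_{t+1})$. Also, by Lemma~\ref{lem:grad},
\begin{equation}\label{eq:eps}
L^2/T+\beta_t^2\gamma_t\le C\varepsilon_T .
\end{equation}

\emph{Part (i).} Take $s=\min\{\eta,1/(4L)\}$ and $\h=-s\g_t$. Lemma~\ref{lem:prior} gives $\|\g_t\|\le3\E_t\Lambda\le3L$, so $\|\h\|\le1$ and $\x_t+\h\in B$. The iteration is $\eta$-unblocked, so \eqref{eq:key} applies. Dividing it by $s$, we find
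\[
\|\g_t\|^2\le\frac{2L}{sT}+\beta_t\sqrt{\gamma_t}\,\|\g_t\|+\frac14\|\g_t\|^2
\le\frac{2L}{sT}+\beta_t^2\gamma_t+\frac12\|\g_t\|^2 .
\]
With \eqref{eq:good} and $1/s\le4L+1/\eta$, this gives
\[
\|\nabla f(\x_t)\|^2\le2\|\g_t\|^2+4\beta_t^2\gamma_t
\le\frac{32L^2}{T}+\frac{8L}{\eta T}+8\beta_t^2\gamma_t ,
\]
and \eqref{eq:eps} completes the proof of (i).

\emph{Part (ii).} For $\y\in\X$, take $\h=(\y-\x_t)/\sqrt T$. By convexity $\x_t+\h\in\X$, so \eqref{eq:key} applies. Multiply it by $\sqrt T$ and use \eqref{eq:good} and \eqref{eq:eps}:
\[
\ip{\nabla f(\x_t)}{\x_t-\y}\le\frac{(2+r^2)L}{\sqrt T}+(1+\sqrt2)\,r\beta_t\sqrt{\gamma_t}\le C\sqrt{\varepsilon_T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Since $\eta_t$ is decreasing, every iteration $t\le T$ is $\eta_T$-unblocked. Theorem~\ref{thm:general}(i) and the inequality $d+\beta_T^2\le2d\beta_T^2$ give
\begin{equation}\label{eq:rate}
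\min_{T/2\le t\le T}\|\nabla f(\x_t)\|^2=O\Big(\frac{d^2\beta_T^3}{T}+\frac{\sigma d\beta_T^2}{\sqrt{m_T}}\Big).
\end{equation}
This is valid for $T\ge9$, where all three schedules have $m_T\ge2$. Choose $T_0(\sigma,\delta)\ge\max\{9,1/\delta\}$ such that $\beta_T^3\le\sigma T$ and $\sigma\beta_T^2\ge1$ for all $T\ge T_0$.

For the first schedule, $\sqrt{m_T}\ge\frac12\log T$ and $\beta_T^2\le10\log T$. Both terms of \eqref{eq:rate} are then $O(\sigma d^2)$, which implies the first rate.

For the second and third schedules, $\sqrt{m_T}$ is at least $\sqrt{T/2}$ and $T/2$, respectively. Since $\beta_T^3\le\sigma\beta_T^5$, the bound \eqref{eq:rate} becomes $O(\sigma d^2\beta_T^5T^{-1/2})$ and $O(\sigma d^2\beta_T^5T^{-1})$. These are the stated rates in $T$, because $\beta_T^2\le4\log(d^2T^2/\delta)$. Finally, the two schedules have $n\le2dT^2$ and $n\le2dT^3$, respectively, and both have $d^2T^2\le2dn$. Substituting these gives the rates in $n$.
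\end{proof}

\end{document}
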